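# Local samples, global coherence: How many nodes must be mapped?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a network must be mapped before its motifs predict its dynamics? In linear stochastic networks, average correlations of every order are sums over motif frequencies. We study how accurately these sums can be recovered from the connections among about $n$ randomly sampled nodes. We take the worst case over networks with uniform positive weights and a known bound on in- and out-degrees. The sampling density $\lambda$, the expected number of sampled targets of a node at the degree bound, is held fixed.

We obtain three results. First, suppose that each motif term with $j$ edges is at most $r^j$, where $r<1$, and that the gain at the degree bound is at least $4r$. The optimal error is then $r^{(1+o(1))\log n/\log\log n}$, at every order of correlation. The required sample therefore grows faster than any power of the inverse error, even if the true degrees of the sampled nodes are revealed. Second, consider pairwise correlations at gain $r$, when two nodes may share only a suitably small fraction of their neighbors. Error $n^{-1/2}$ is then attainable for $\lambda>r^2$ and unattainable for $\lambda<r^2$. Third, when these networks are also reciprocal, we find the exact error exponent below the threshold. It is a ratio of elliptic integrals.

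## I. Introduction

The wiring of a large biological network is rarely known in full. In cortex, for instance, connectivity is often measured by selecting some cells and testing the connections among them [1, 2]. Such data describe small patterns of connections, or motifs. The quantities of functional interest, such as the overall level of correlation, belong to the whole network.

Linear response theory links these two scales. Average correlations can be expanded in the frequencies of chains and diverging motifs [3, 4]. Hu, Trousdale, Josić and Shea-Brown resummed this expansion in terms of motif cumulants [5, 6]. In [6] they extended it to correlations of every order, and found that grouping nodes by degree can greatly improve its truncations. They proposed the theory for experiments in which only a limited set of connections is measured at once. Later work observes that a cumulant with $j$ edges can be estimated from samples of at most $j+1$ nodes [7].

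However, a more accurate prediction needs larger motifs, and larger motifs are harder to sample. Vegué, Perin and Roxin showed that very different network models can look alike in small samples [8]. Klusowski and Wu found the optimal error for counting one fixed motif in a sampled undirected graph, up to constants that depend on its size [9]. Neither result determines the error for coherence. There the relevant motif size grows with the sample, and a predictor may combine motifs so that their errors cancel.

This leaves three questions. How does the best possible error decrease with the number of sampled nodes? Can resummation, or a partition by degree, improve this rate? And what feature of a network makes prediction difficult?

In this paper we answer these questions in the worst case over networks with uniform positive weights and a known degree bound. At fixed sampling density, and when the gain is at least four times the decay ratio $r$ of the motif terms, error $\varepsilon$ requires

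$$n=(1/\varepsilon)^{(1+o(1))\log\log(1/\varepsilon)/\log(1/r)}$$

nodes, and this many suffice (Sec. III). No resummation or degree partition improves the leading exponent. The difficulty comes from nodes that share many neighbors. When this overlap is small and the gain is below one, pairwise coherence can be predicted at a polynomial rate. We locate the sampling density at which that rate becomes $n^{-1/2}$, and find the exact exponent below it for reciprocal networks (Sec. IV).

Our proofs use several established ideas. Inverse probability weighting is due to Horvitz and Thompson [10]. Lower bounds from priors with matching moments are standard in functional estimation [11, 12], and were adapted to graph sampling in [9]. Polyanskiy, Suresh and Wu found a transition between parametric and slower rates in population recovery, using complex interpolation [13]; see also [14]. Our likelihood calculation is a version of the second moment method for block models [15]. To our knowledge, the rates below and the networks that establish them are new.

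## II. Stochastic dynamics on sampled networks

### A. Coherence and network motifs

We use the model of [6],

$$y_i(t)=x_i(t)+A(t)*\sum_j \mathbf W_{ij}y_j(t),\qquad \mathbf W=w\mathbf W^0 .$$

The baselines $x_i$ are i.i.d. stationary processes, and $\mathbf W^0$ is the adjacency matrix of a directed graph on $N$ nodes without loops. All spectra are evaluated at zero frequency. We assume that $\tilde Aw>0$ and that the spectral radius $\Psi(\tilde A\mathbf W)$ is less than one.

Fix an order of correlation $s\ge2$. For $\ell=(\ell_1,\dots,\ell_s)$, let $F_\ell$ be the motif in which directed chains of lengths $\ell_1,\dots,\ell_s\ge0$ leave a common root. It has $|\ell|=\sum_i\ell_i$ edges. A *copy* of $F_\ell$ is an edge-preserving map into the network, with repeated nodes allowed. The motif moment $\mu_\ell$ is the number of copies divided by $N^{|\ell|+1}$. With $g=N\tilde Aw$, the normalized average polyspectrum is [6, Sec. V]

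$$C_s:=N^{s-1}\frac{\langle \mathbf S_{y[s]}\rangle}{S_{x[s]}}=\sum_\ell g^{|\ell|}\mu_\ell=\frac1N\sum_u v_u^s,\qquad v_u=1+\tilde Aw\sum_{u\to u'}v_{u'} .\tag{1}$$

We call $C_s$ the *coherence* and $v_u$ the *influence* of node $u$. The last expression for $C_s$ holds because $v_u$ is the weighted number of walks leaving $u$. Eq. (1) is all that we use about the dynamics.

### B. Model of sampling

Let $\Delta$ be a bound on all in- and out-degrees. Each node is sampled independently with probability $q$, and we observe the unlabeled network induced on the sample. Three parameters describe the problem:

$$n=qN,\qquad \lambda=q\Delta,\qquad \gamma=\tilde Aw\Delta .$$

These are the expected sample size, the *sampling density* and the *gain*. A predictor $\hat C$ is any function of the observation and of $N,q,\Delta,\gamma$. For a class of networks $\mathcal G$, the optimal error is

$$\mathcal E(\mathcal G)=\inf_{\hat C}\ \sup_{N\ge n}\ \sup_{\mathbf W^0\in\mathcal G}\mathbf E\,|\hat C-C_s| .$$

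Here $n,\lambda,\gamma$ are given, so that $N$ determines $q$, $\Delta$ and $\tilde Aw$. Our theorems concern $n\to\infty$. Constants may depend on the fixed parameters, but not on $n$ or $N$.

### C. Estimating motif moments

Let $m_\ell$ be the number of copies of $F_\ell$ divided by $N\Delta^{|\ell|}$. Then $0\le m_\ell\le1$ and $g^{|\ell|}\mu_\ell=\gamma^{|\ell|}m_\ell$. Giving weight $q^{-t}$ to each observed copy with $t$ distinct nodes yields an unbiased estimate $\hat m_\ell$ [10]. The simplest predictor is the truncated series

$$\hat C^{(k)}=\sum_{|\ell|\le k}\gamma^{|\ell|}\hat m_\ell .\tag{2}$$

We say that a network has *overlap at most $c$* if $c\Delta\ge1$ and any two distinct nodes have at most $c\Delta$ common neighbors, ignoring edge directions.

**Lemma II.1.** *Let $j=|\ell|$ and $h=j+1$.*

*(a) For every network with degrees at most $\Delta$,*
$$\operatorname{Var}\hat m_\ell\le \frac{h^2}{n}\Big(1+\frac h\lambda\Big)^{j}.$$

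*(b) If also $s=2$ and the overlap is at most $c\le h^{-6}$, then*
$$\operatorname{Var}\hat m_\ell\le \frac{81h^3}{n}\max(1,\lambda^{-1})^{j}.$$

The proof is given in Appendix A. The first bound grows factorially with motif size, and the second at most exponentially. The next two sections show that this difference persists for the best possible predictors.

## III. Sample size and network-wide coherence

For $0<r<1$, let $\mathcal G(\gamma,r)$ consist of the networks with degrees at most $\Delta$ for which

$$\Psi(\tilde A\mathbf W)\le r,\qquad g^{|\ell|}\mu_\ell\le r^{|\ell|}\quad\text{for all }\ell .$$

These are stable networks whose motif expansion converges with ratio $r$. If $\gamma\le r$, both conditions follow from the degree bound.

**Theorem III.1.** *Fix $s\ge2$, $0<r<1$ and $\gamma\ge4r$. Suppose that $\lambda$ is bounded away from zero and $\lambda=o(\log n)$. Then*

$$\mathcal E(\mathcal G(\gamma,r))=r^{(1+o(1))K},\qquad K=\frac{\log n}{\log(\lambda^{-1}\log n)} .$$

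*The upper bound is attained by Eq. (2), and holds for every $\gamma>0$. The lower bound holds even if the predictor is told the true in- and out-degree of every sampled node.*

The proof is given in Appendix C. For fixed $\lambda$, solving for $n$ gives the sample size stated in the Introduction.

The networks in the lower bound contain many ring-shaped modules. The composition of each ring depends on a hidden angle. Seeing fewer than $k$ nodes of a ring reveals nothing about the $k$th Fourier coefficient of the distribution of angles. With high probability, no ring contributes more than about $K$ nodes to the sample. Activity, however, circulates around a ring indefinitely, and the unseen coefficient changes the coherence by about $r^K$.

The lower bound covers every function of the sample. In particular, it covers the cumulant formulas of [6] at any order, with any partition by degree, and predictors that use converging motifs or cycles. It holds however small $r$ is, so rapid convergence of the expansion does not remove the difficulty.

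A similar conclusion follows from the degree bound alone.

**Corollary III.2.** *Fix $s\ge2$ and $0<\gamma<1$, and let $\mathcal G$ contain all networks with degrees at most $\Delta$. For $\lambda$ as in Theorem III.1,*

$$(\gamma/4)^{(1+o(1))K}\le\mathcal E(\mathcal G)\le\gamma^{(1-o(1))K},$$

*so that $\mathcal E(\mathcal G)=n^{-o(1)}$. If instead $\lambda\ge C\log n$ for a sufficiently large constant $C$, then $\mathcal E(\mathcal G)=O(n^{-1/2})$.*

Thus, for this class, a polynomial rate requires a sampling density of order $\log n$, and a density of that order suffices.

## IV. Networks with weakly overlapping neighborhoods

In the rings above, many nodes have exactly the same targets. We now exclude such structure. Throughout this section $s=2$, the gain is $\gamma=r<1$, and $\lambda>0$ is fixed. Let $c=c_n$ satisfy

$$c\le(\log n)^{-7},\qquad c=n^{-o(1)} .\tag{3}$$

Let $\mathcal U$ contain the networks with degrees at most $\Delta$ and overlap at most $c$. Let $\mathcal U_{\rm rec}\subset\mathcal U$ contain the *reciprocal* ones, for which $\mathbf W^0$ is symmetric.

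### A. A threshold in sampling density

For $\lambda<r^2$, define

$$\alpha_0=\frac{\log r}{\log\lambda},\qquad \alpha=\frac{I_\lambda(1/r)}{2I_\lambda(\lambda^{-1/2})},\qquad I_\lambda(z)=\int_1^z\frac{dt}{\sqrt{(t^2-1)(1-\lambda^2t^2)}} .\tag{4}$$

We show in Appendix D that $0<\alpha_0<\alpha<1/2$.

**Theorem IV.1.** *Under the assumptions of this section, if $\lambda>r^2$ then $\mathcal E(\mathcal U)$ and $\mathcal E(\mathcal U_{\rm rec})$ are both $\Theta(n^{-1/2})$. If $\lambda<r^2$, then*

$$n^{-\alpha-o(1)}\le\mathcal E(\mathcal U)\le n^{-\alpha_0+o(1)} .$$

*The upper bounds are attained by Eq. (2).*

The threshold lies below $\lambda=1$. At gain $r=0.4$, for example, any density above $0.16$ gives the rate $n^{-1/2}$, although the sample may consist mostly of isolated nodes.

### B. Optimal prediction below the threshold

Below the threshold, Eq. (2) discards motifs that are too long to be estimated. In reciprocal networks it is better to extrapolate their frequencies.

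**Theorem IV.2.** *Under the assumptions of this section, if $\lambda<r^2$ then*

$$\mathcal E(\mathcal U_{\rm rec})=n^{-\alpha+o(1)} .$$

The predictor attaining this rate is easy to describe. In a reciprocal network $m_\ell$ depends only on $j=|\ell|$, and we write it as $m_j$. Let $k=\lceil2\log n/\log(1/\lambda)\rceil$. Choose a probability measure $\hat\varrho$ on $[-1,1]$ that minimizes

$$\sum_{j\le k}(j+1)\lambda^{j/2}\Big|\int x^j\,d\hat\varrho-\hat m_j\Big|,\qquad\text{and set}\quad \hat C=\int\frac{d\hat\varrho(x)}{(1-rx)^2}.\tag{5}$$

For $r=0.9$ and $\lambda=0.25$, this raises the guaranteed exponent from $\alpha_0\approx0.076$ to $\alpha\approx0.17$. Eq. (5) uses only chains, and the theorem shows that no other feature of the sample can raise the exponent further. Theorems IV.1 and IV.2 are proved in Appendices D and E.

## V. Conclusion

Motif expansions express global coherence through local connectivity. We have found limits on this link when connectivity is known only through a random sample. At fixed sampling density, and with no restriction on overlap, the worst-case error decreases more slowly than any power of the sample size. At gain below one, a polynomial rate returns if the sampling is denser. For pairwise correlations it also returns if neighborhoods overlap weakly.

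Two exponents remain undetermined. Theorem III.1 gives the sharp constant only for $\gamma\ge4r$, and Corollary III.2 leaves a factor of four in the base. For general directed networks below the threshold, Theorem IV.1 places the exponent only between $\alpha_0$ and $\alpha$.

Our lower bounds use networks that are much larger than the sample, and they concern a single uniform sample of nodes. Repeated small samples of one fixed network, and experiments that trace connections adaptively, need a separate analysis.

## Appendix

### A. Variance of the estimated motif moments

**Proof of Lemma II.1(a).** Write $[\phi]$ for the node set of a copy $\phi$. Then

$$\operatorname{Var}\hat m_\ell=(N\Delta^j)^{-2}\sum_{\phi,\psi}\big(q^{-|[\phi]\cap[\psi]|}-1\big).\tag{6}$$

Only intersecting pairs contribute. Fix $\phi$, for which there are at most $N\Delta^j$ choices. Charge a factor $1/q$ for every vertex of $F_\ell$ that $\psi$ maps into $[\phi]$. One such vertex and its image can be chosen in at most $h^2$ ways. Extend $\psi$ from it along the tree. Each step has total weight at most $\Delta+h/q$. The sum over $\psi$ is therefore at most $h^2q^{-1}(\Delta+h/q)^j$, which gives the bound. ∎

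**Proof of Lemma II.1(b).** The case $j=0$ follows from (a), so let $j\ge1$. The motif is now an oriented path. Consider a walk $u_0,\dots,u_j$ that starts at a uniform node. At each step it moves to each neighbor in the prescribed direction with probability $1/\Delta$, and is killed otherwise. Every copy has probability $(N\Delta^j)^{-1}$. In the expectations below, killed walks contribute zero.

Let $p(S)$ be the probability that the walk survives and visits all nodes of $S$. Expanding $q^{-t}=(1+(q^{-1}-1))^t$ in Eq. (6) gives

$$\operatorname{Var}\hat m_\ell\le\mathbf E_\phi\sum_{\emptyset\ne S\subset[\phi]}q^{-|S|}p(S).$$

We bound $p(S)$ by summing over the order of first visits. Since both degrees are bounded, a given node is occupied at a given time with probability at most $1/N$. The first node of the ordering thus costs at most $h/N$.

Now suppose the walk is at $u$ and has not yet visited $u'$. It reaches $u'$ in one step with probability at most $1/\Delta$, and only if the two are adjacent. It first reaches $u'$ at a specified later time with probability at most $c/\Delta$, because two steps earlier it is at a node other than $u'$.

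Call a consecutive nonadjacent pair in an ordering a *jump*. A jump costs at most $jc/\Delta$, and any other pair at most $(1+jc)/\Delta$. Since $(1+jc)^j\le e$ and $|S|\le h$, we obtain

$$\operatorname{Var}\hat m_\ell\le\frac{eh}{n}\max(1,\lambda^{-1})^j\,\mathbf E_\phi Y(\phi),\qquad Y(\phi)=\sum(jc)^{\#\text{jumps}},$$

where the last sum is over nonempty sequences of distinct nodes of $[\phi]$.

Call a time $i$ *bad* if $u_i$ equals, or is adjacent to, an earlier node different from $u_{i-1}$. Given the past, this has probability at most $j(1+c\Delta)/\Delta\le2jc$. Let $b$ be the number of bad times, and call the nodes occupied at these times bad. Every other node of $[\phi]$ is visited once, and two such nodes are adjacent only if they are visited consecutively.

Take a sequence with $J$ jumps. Cut it at the jumps and on both sides of each bad node. This gives at most $1+J+2b$ pieces, each determined by its two ends. There are therefore at most $2h^{2+2J+4b}$ such sequences. As $jch^2\le1/2$, we get $Y\le4h^{2+4b}$. Finally,

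$$\mathbf E_\phi h^{4b}\le(1+2jch^4)^j\le e^2,$$

and $4e^3<81$. ∎

### B. Comparing two ensembles of networks

Our lower bounds take $N\to\infty$ with $n$ and $\lambda$ fixed, so that $\Delta\to\infty$.

A *module* is a block model with finitely many node types, depending on a parameter $\theta$. A type of *mass* $a$ has $(a+o(1))\Delta$ nodes. The total mass $V$ does not depend on $\theta$. We form a network from $M\le n/(\lambda V)$ disjoint modules and leave the remaining nodes isolated. In the limit, the modules occupy a fraction $\xi=M\lambda V/n$ of the network.

The samples from different modules converge in total variation to independent samples. Each has a Poisson number of nodes with mean $\lambda V$, with independent types drawn in proportion to their masses. We tell the predictor which module, if any, each sampled node belongs to, along with some information about its type. This can only reduce the optimal error.

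Let $f(\theta)$ be the limiting average of $v_u^s$ over a module, and suppose that $0\le f\le f_{\max}$. Given priors $\pi_\pm$ on $\theta$, let $P_\pm$ be the limiting laws of the data from one module. The following is the usual two-prior argument [11, 12].

**Lemma B.1.** *Suppose that, for all parameter values, the network lies in $\mathcal G$ with probability tending to one as $N\to\infty$. Let $d=|\int f\,d(\pi_+-\pi_-)|$. If*

$$\mathrm{TV}(P_+^{\otimes M},P_-^{\otimes M})\le\tfrac14,\qquad d\ge16f_{\max}/\sqrt M,$$

*then $\mathcal E(\mathcal G)\ge\xi d/16$.*

*Proof.* Draw $\theta_1,\dots,\theta_M$ independently from one of the priors. The coherence converges to $1-\xi+\xi M^{-1}\sum_if(\theta_i)$. By Chebyshev's inequality, this differs from its mean by less than $\xi d/4$, except with probability at most $1/16$. The two means differ by $\xi d$.

Guess the prior whose mean is closer to $\hat C$. The two error probabilities of this test sum to at least $3/4-o(1)$. Hence, under one prior, with probability at least $5/16-o(1)$ the network lies in $\mathcal G$ and $|\hat C-C_s|\ge\xi d/4$. For large $N$, some network in $\mathcal G$ therefore has expected error at least $\xi d/16$. ∎

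### C. Proof of Theorem III.1 and its corollary

Put $u=\lambda^{-1}\log n$. Then $u\to\infty$, $u^K=n$, $K\to\infty$ and $K=o(\log n)$. Fix $0<\delta<1$.

**Upper bound.** There are at most $(j+1)^{s-1}$ indices $\ell$ with $|\ell|=j$. Lemma II.1(a) gives

$$\mathbf E|\hat C^{(k)}-C_s|\le\sum_{j>k}(j+1)^{s-1}r^j+\frac1{\sqrt n}\sum_{j\le k}(j+1)^s\gamma^j\Big(1+\frac{j+1}\lambda\Big)^{j/2}.\tag{7}$$

Take $k=\lfloor(1-\delta)K\rfloor$. For large $n$ we have $1+(k+1)/\lambda\le u$, so the second term is at most $n^{-\delta/2+o(1)}$. The first term is $r^{(1-\delta+o(1))K}=n^{-o(1)}$, and it dominates. Since $\delta$ is arbitrary, the upper bound follows.

**The ring modules.** Fix an integer $L\ge2$. Let $\beta$ be a number in $[L\log(1/r)+2,\ L\log(1/r)+3]$, to be chosen below, and define $\rho>0$ by

$$\rho^{-L}=4\cosh^2(\beta/2).$$

Since $\cosh^2(\beta/2)\ge e^\beta/4$, we have $4\rho^L\le r^L$. For an angle $\theta$ and $t\in\mathbb Z/L\mathbb Z$, put

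$$a_t=2\rho\big(1-\cos(\theta+2\pi t/L)\big)=\rho\,\big|1-e^{i\theta}e^{2\pi it/L}\big|^2 .$$

Then

$$0\le a_t\le4r\le\gamma,\qquad \prod_ta_t=\rho^L|1-e^{iL\theta}|^2=4\rho^L\sin^2(L\theta/2)\le r^L.\tag{8}$$

A module has $L$ layers. Layer $t$ contains *relays* and *isolated nodes*, each of mass $a_t/\gamma$, and *sources* and *sinks*, each of mass $1-a_t/\gamma$. Thus $V=2L$. Every relay or source of layer $t-1$ projects to every relay or sink of layer $t$. There are no other edges.

To be specific, let $D=\lfloor\Delta\rfloor$. Use $\lfloor a_tD/\gamma\rfloor$ nodes for each of the first two types, and $D-\lfloor a_tD/\gamma\rfloor$ for each of the others. Every in- and out-degree is then exactly $0$ or $D$. We reveal the layer and type of each sampled node. These determine its degrees and all sampled edges.

By Eq. (8), a product of $j-1$ consecutive $a_t$ is at most $4^Lr^{j-1}$. The weighted number of walks of length $j$ leaving any node is therefore at most $Br^j$, where $B=4^L\gamma/r$. It follows that $\Psi(\tilde A\mathbf W)\le r$, and that $g^{|\ell|}\mu_\ell\le\xi B^sr^{|\ell|}$ for $\ell\ne0$. We take

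$$M=\lfloor n/(2L\lambda B^s)\rfloor .$$

The network then belongs to $\mathcal G(\gamma,r)$, and $\xi\to B^{-s}$.

**The coherence of a ring.** Sinks and isolated nodes have influence $1$. Let $1+z_t$ be the limiting influence of a node that projects to layer $t$. Eq. (1) gives $z_t=\gamma+a_tz_{t+1}$. Hence

$$f(\theta)=\frac12+\frac1{2L}\sum_t(1+z_t)^s,\qquad z_t=\frac{\gamma U_t}{1-4\rho^L\sin^2(L\theta/2)},\qquad U_t=\sum_{j=0}^{L-1}a_t\cdots a_{t+j-1},$$

with the empty product equal to $1$.

The function $f$ is rational in $e^{i\theta}$ and has period $2\pi/L$. It is therefore rational in $\zeta=e^{iL\theta}$. The denominator of $z_t$ is $1-\rho^L(2-\zeta-\zeta^{-1})$, which has simple zeros at $\zeta=-e^{\pm\beta}$. So $f$ has a pole at $\zeta=-e^\beta$, provided that $\sum_tU_t^s\ne0$ at $L\theta=\pi-i\beta$.

We can choose $\beta$ so that this holds. Substitute $\rho=(2\sin(L\theta/2))^{-2/L}$ into $\sum_tU_t^s$. The result is analytic in the strip $0<\operatorname{Re}L\theta<2\pi$, where the sine has positive real part. It is positive for real $\theta$, so its zeros are isolated. At $L\theta=\pi-i\beta$ the substitution gives exactly our value of $\rho$. All but finitely many $\beta$ in the allowed interval therefore work. We fix one, independently of $n$.

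The point $-e^\beta$ is the only finite pole of $f$ outside the unit circle. Let $f_j$ be the coefficient of $\zeta^j$ in the Fourier series of $f$. By partial fractions, for large $j$ it equals $(-e^{-\beta})^j$ times a nonzero polynomial in $j$. Thus there is a $c_1>0$ such that, for all large multiples $k$ of $L$,

$$|f_{k/L}|\ge c_1e^{-\beta k/L}\ge c_1(re^{-3/L})^k .\tag{9}$$

**The two priors.** Let $k$ be the least multiple of $L$ exceeding $(1+\delta)K$. Give $\theta$ the densities $(1\pm\cos(k\theta+\theta_0))/2\pi$, with $\theta_0$ chosen so that $d=2|f_{k/L}|$.

The number $X$ of nodes sampled from a module is Poisson with mean $2L\lambda$, whatever $\theta$ is. Given $X$, the probability of any list of layers and types is a trigonometric polynomial in $\theta$ of degree at most $X$. The laws $P_\pm$ therefore agree on $\{X<k\}$, and

$$\mathrm{TV}(P_+^{\otimes M},P_-^{\otimes M})\le M\,\mathbf P(X\ge k)\le M(2eL\lambda/k)^k\le n^{-\delta+o(1)} .$$

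The last step uses $M=O(n)$ and $k/\lambda\ge u/\log u$.

By Eq. (9), $d\ge n^{-o(1)}$, whereas $M=n^{1-o(1)}$. Lemma B.1 applies, and gives $\mathcal E\ge c_2(re^{-3/L})^{(1+\delta)K}$ for some $c_2>0$. Since $L$ and $\delta$ are arbitrary, the theorem follows. ∎

**Proof of Corollary III.2.** We have $\mathcal G=\mathcal G(\gamma,\gamma)\supset\mathcal G(\gamma,\gamma/4)$, which gives the first statement. For the second, use Eq. (7) with $r=\gamma$ and $k=\lceil\log n/\log(1/\gamma)\rceil$. The first term is $o(n^{-1/2})$. For large $C$ we have $1+(k+1)/\lambda\le1/\gamma$, so the second term is at most $n^{-1/2}\sum_j(j+1)^s\gamma^{j/2}$. ∎

### D. Upper bounds for weakly overlapping networks

**Truncation.** By Eq. (3), Lemma II.1(b) applies to all $j=O(\log n)$. For $k=O(\log n)$ we obtain

$$\mathbf E|\hat C^{(k)}-C_2|\le\sum_{j>k}(j+1)r^j+\frac9{\sqrt n}\sum_{j\le k}(j+1)^{5/2}\big(r\max(1,\lambda^{-1/2})\big)^j .$$

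If $\lambda>r^2$, the last sum is bounded, and $k=\lceil\log n/\log(1/r)\rceil$ gives error $O(n^{-1/2})$. If $\lambda<r^2$, then $k=\lfloor\log n/\log(1/\lambda)\rfloor$ makes both terms $n^{-\alpha_0+o(1)}$.

**The exponent $\alpha$.** For $R>1$, let $\Omega_R$ be the disk $|z|<R$ with the slit $[-1,1]$ removed. Let $\Phi$ map it conformally onto an annulus $1<|\zeta|<Q$, with the slit corresponding to the inner circle. The function $\omega_R=\log|\Phi|/\log Q$ is harmonic, with boundary values $0$ on the slit and $1$ on $|z|=R$. For real $1<z<R$,

$$\omega_R(z)=I_{R^{-2}}(z)/I_{R^{-2}}(R).\tag{10}$$

To see this, recall that $\int_0^z((1-t^2)(1-t^2/R^4))^{-1/2}dt$ maps the upper half-plane onto a rectangle. The slit becomes the bottom side, and $[1,R^2]$ the right side. The inversion $z\mapsto R^2/\bar z$ corresponds to reflection in the horizontal midline, so the semicircle $|z|=R$ becomes that midline. The height in the rectangle, extended evenly across the real axis, is thus harmonic on $\Omega_R$. It vanishes on the slit and is constant on the circle. This proves Eq. (10).

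For $R=\lambda^{-1/2}>1/r$ we get $\omega_R(1/r)=2\alpha<1$. The maximum principle on $1<|z|<R$ gives $\omega_R(z)>\log|z|/\log R$, and hence $\alpha>\alpha_0$.

**The predictor of Eq. (5).** Let $R=\lambda^{-1/2}$. The symmetric matrix $\mathbf W^0/\Delta$ has norm at most one. Its spectral measure $\varrho$ at the constant unit vector satisfies $m_j=\int x^jd\varrho$ and $C_2=\int(1-rx)^{-2}d\varrho$. Define

$$G(z)=\int(1-x/z)^{-2}\,d(\hat\varrho-\varrho)(x),$$

so that $G(1/r)=\hat C-C_2$. Since $\varrho$ competes in the minimization, on $|z|=R$ we have

$$|G|\le Z:=2\sum_{j\le k}(j+1)R^{-j}|\hat m_j-m_j|+2\sum_{j>k}(j+1)R^{-j}.$$

Lemma II.1(b) and $R^{-k}\le1/n$ give $\mathbf EZ\le n^{-1/2+o(1)}$.

Fix $0<\epsilon<2\alpha$. The curve $\omega_R=\epsilon$ stays away from the slit, so on it $|G|$ is bounded by a constant $C_\epsilon\ge1$. Hadamard's three-circles theorem, applied to $G\circ\Phi^{-1}$, yields

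$$|G(1/r)|\le C_\epsilon Z^{(2\alpha-\epsilon)/(1-\epsilon)} .$$

Applying Jensen's inequality and letting $\epsilon\to0$ gives $\mathbf E|\hat C-C_2|\le n^{-\alpha+o(1)}$. ∎

### E. Lower bounds for weakly overlapping networks

All networks in this appendix are reciprocal, so the bounds apply to both $\mathcal U_{\rm rec}$ and $\mathcal U$.

**The bound $n^{-1/2}$.** Compare Erdős–Rényi networks with connection probabilities $p=\lambda/(2n)$ and $p(1+\epsilon/\sqrt n)$. For large $n$, both lie in $\mathcal U_{\rm rec}$ with probability tending to one as $N\to\infty$. Their coherences converge to $(1-r/2)^{-2}$ and $(1-\frac r2(1+\epsilon/\sqrt n))^{-2}$, which differ by order $\epsilon/\sqrt n$. The Kullback–Leibler divergence between the samples is $O(n^2p\,\epsilon^2/n)=O(\epsilon^2)$. For a small fixed $\epsilon$, Pinsker's inequality and the test in Lemma B.1 give an error of order at least $n^{-1/2}$.

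For the rest of the proof let $\lambda<r^2$, and fix $R$ with $1/r<R<\lambda^{-1/2}$.

**The modules.** Put $\eta=(c/4)^{1/4}$, so that $\eta\to0$ and $\eta=n^{-o(1)}$. A module has parameter $x\in[-1,1]$ and mass $V=(1-2\eta)\eta^{-4}$. We use $M=\lfloor n/(\lambda V)\rfloor=n^{1-o(1)}$ modules, so $\xi\to1$.

Each node has a hidden *spin* $\sigma=\pm1$ and a revealed *mark* $\tau=\pm1$. The pair $(\sigma,\tau)$ occurs with frequency $(1+\eta\sigma\tau)/4$. Write $y=1+\eta\tau$. Two nodes of the module are joined, independently of other pairs, with probability

$$\eta^4\,yy'\,(1+x\sigma\sigma') .$$

Averages over types satisfy

$$\mathbf Ey=1,\qquad\mathbf E\sigma y=\eta^2,\qquad\mathbf Ey^2=1+\eta^2,\qquad\mathbf E\sigma y^2=2\eta^2 .$$

The limiting degree of a node, divided by $\Delta$, is therefore at most $(1-2\eta)(1+\eta)(1+\eta^2)<1$. All connection probabilities are at most $3\eta^4$, so two nodes have at most $3c\Delta/4$ common neighbors in expectation.

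As $N\to\infty$, Hoeffding's inequality and a union bound show that these counts, and the numbers of neighbors of each type, are all within $o(\Delta)$ of their means with probability tending to one. On this event the network lies in $\mathcal U_{\rm rec}$. Since Eq. (1) is a contraction in the maximum norm, the influences converge to those of the block model.

**The coherence of a module.** Let $r'=(1-2\eta)r$, $r_1=r'(1+\eta^2)$ and $r_2=2r'\eta^2$. The limiting influence is $v=1+r'y(A+x\sigma B)$, where $A=\mathbf E[yv]$ and $B=\mathbf E[\sigma yv]$ solve

$$A=1+r_1A+r_2xB,\qquad B=\eta^2+r_2A+r_1xB .$$

Eliminating $A$ gives

$$B=\frac{B_0}{1-r_*x},\qquad B_0=\eta^2+\frac{r_2}{1-r_1}=\Theta(\eta^2),\qquad r_*=r_1+\frac{r_2^2}{1-r_1}\to r .$$

Thus $v=v_0+xBv_1$, where

$$v_0=1+\frac{r'y}{1-r_1},\qquad v_1=r'y\Big(\sigma+\frac{r_2}{1-r_1}\Big).$$

Here $\mathbf Ev_1^2\to r^2$ and $\mathbf Ev_0v_1=O(\eta^2)$. Since $xB=(B_0/r_*)((1-r_*x)^{-1}-1)$, we find

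$$f(x)=\mathbf Ev^2=b_0+\frac{b_1}{1-r_*x}+\frac{b_2}{(1-r_*x)^2},\qquad b_0=O(1),\quad b_1=O(\eta^4),\quad b_2=\Theta(\eta^4).\tag{11}$$

**The two priors.** Take $\Phi$ and $Q$ as in Appendix D, for the present $R$. Let $k$ be the least integer with $\delta:=RQ^{-k}\le(\sqrt n\log n)^{-1}$, and put $H=\Phi^{-k}$. Then $|H|\le1$ on $\Omega_R$. By Schwarz reflection, $H$ has boundary values on each side of $(-1,1)$, and on $|z|=R$, where $|H|=Q^{-k}$. Define a complex measure on $[-1,1]$ by

$$d\nu=\frac{H(x-i0)-H(x+i0)}{2\pi i}\,dx .$$

Its total variation is less than one. Integration against $\nu$ is contour integration of $H$ around the slit. Moving the contour out to $|z|=R$ gives $|\int x^jd\nu|\le\delta R^j$ for all $j\ge0$.

For $f$, the contour crosses the pole $z_*=1/r_*$, and

$$\int f\,d\nu=\frac{b_1}{r_*}H(z_*)-\frac{b_2}{r_*^2}H'(z_*)+O(\delta).$$

We have $H'=-kH\Phi'/\Phi$, and $\Phi'/\Phi$ is bounded away from zero near $1/r$. Since $k\to\infty$, Eq. (11) shows that the second term dominates the first. Also $|H(z_*)|=Q^{-k\omega_R(z_*)}$ and $\omega_R(1/r)<1$, so it dominates the remainder. Hence $|\int f\,d\nu|\ge n^{-\omega_R(1/r)/2-o(1)}$.

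Let $\nu_0$ be half the real part or half the imaginary part of $\nu$, whichever gives the larger value of $|\int f\,d\nu_0|$. Complete its positive and negative parts to probability measures $\pi_\pm$ by adding atoms at $0$. Each atom has mass at least $1/2$, and their masses differ by at most $\delta$. Therefore

$$d\ge n^{-\omega_R(1/r)/2-o(1)},\qquad\Big|\int x^j\,d(\pi_+-\pi_-)\Big|\le\delta R^j\quad(j\ge0).\tag{12}$$

**The samples are indistinguishable.** The number $X$ of nodes sampled from a module is Poisson with mean $\lambda V\le\lambda\eta^{-4}$, under both priors. Fix $\epsilon>0$ with $(1+\epsilon)^2\lambda R^2<1$. By Eq. (3) and the Poisson tail bound, all modules have $X\le(1+\epsilon)\lambda\eta^{-4}$, except with probability $o(1)$. We condition on such sample sizes and consider one module.

Let $P_0$ be the law of its marks and edges when $x=0$. Given the marks, the edge indicators $\mathbf 1_e$ are then independent, with means $p_e=\eta^4yy'$. The variables $T_e=(\mathbf 1_e-p_e)/(1-p_e)$ are conditionally independent and centered, with variance $p_e/(1-p_e)\le(1+\epsilon)\eta^4$ for large $n$. Since $\mathbf E[\sigma\mid\tau]=\eta\tau$, the likelihood ratio at $x$ is

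$$\Lambda_x=\mathbf E\Big[\prod_{e=\{u,u'\}}(1+x\sigma_u\sigma_{u'}T_e)\Big]=\sum_Ex^{|E|}\prod_{u\in\partial E}(\eta\tau_u)\prod_{e\in E}T_e .$$

The expectation is over the spins given the marks. The sum is over sets $E$ of pairs of sampled nodes, and $\partial E$ is the set of nodes of odd degree in $E$.

The terms of this sum are orthogonal in $L^2(P_0)$. Put $a=(1+\epsilon)R^2\eta^4<1$. Let $\varsigma_1,\dots,\varsigma_X$ be independent signs with mean $\eta^2$, and let $S$ be their sum. Eq. (12) gives

$$\Big\|\int\Lambda_x\,d(\pi_+-\pi_-)\Big\|^2\le\delta^2\sum_Ea^{|E|}\eta^{2|\partial E|}=\delta^2\,\mathbf E\prod_{u<u'}(1+a\varsigma_u\varsigma_{u'})\le\delta^2\,\mathbf Ee^{aS^2/2}.$$

Write $e^{aS^2/2}=\mathbf E\,e^{\sqrt aZS}$ with $Z$ standard normal. Hoeffding's lemma gives $\mathbf Ee^{tS}\le e^{tX\eta^2+t^2X/2}$. Integrating over $Z$,

$$\mathbf Ee^{aS^2/2}\le(1-aX)^{-1/2}\exp\Big(\frac{aX^2\eta^4}{2(1-aX)}\Big)=O(1),$$

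because $aX\le(1+\epsilon)^2\lambda R^2<1$ and $X\eta^4=O(1)$.

The atom at $0$ ensures that $P_-\ge P_0/2$. The $\chi^2$ divergence of $P_+$ from $P_-$, given $X$, is thus $O(\delta^2)$. For all modules together it is at most $(1+O(\delta^2))^M-1=o(1)$, since $M\le n$ for large $n$. Removing the conditioning, the total variation distance tends to zero.

Finally, Eq. (12) and $\omega_R(1/r)<1$ give $d\sqrt M\to\infty$. Lemma B.1 yields

$$\mathcal E(\mathcal U_{\rm rec})\ge n^{-\omega_R(1/r)/2-o(1)} .$$

As $R\uparrow\lambda^{-1/2}$, Eq. (10) gives $\omega_R(1/r)\to2\alpha$. This completes the proofs of Theorems IV.1 and IV.2. ∎
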